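# Oracle Rates for Low-rank Covariance Estimation from Adaptive Quadratic Measurements: Sharp Dependence on Samples and Rounds

Claude

*Autonomous unpublished manuscript*

A recent paper claims that a non-convex spectral penalty estimates a rank-$r$ covariance matrix in dimension $d$, from $m$ quadratic measurements with noise level $\delta$, with error $\delta(r_1+\sqrt{r_2d})/\sqrt m$. Here $r_1$ and $r_2$ count the large and small eigenvalues. We show that no design fixed in advance attains this rate. We then prove a stronger bound for adaptively chosen sensing vectors of no greater length, using $m\gtrsim rd$ measurements. For $T$ Gaussian samples and Gaussian noise, $d$ is replaced by $r\log(e\min\{T,d\}/r)+\log d$. Sampling fluctuations therefore make a sample covariance matrix easier to sense than a worst-case matrix of the same rank. For arbitrary samples and $K+1$ rounds, $d$ is replaced by $r\min_{j\le K}j(d/r)^{1/j}$. Matching lower bounds show that both quantities are optimal up to universal constants.

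## 1. Introduction

Compressive covariance sketching estimates a covariance matrix $\Sigma^*\in\mathbb R^{d\times d}$ without storing the samples $x_1,\dots,x_T$. In the quadratic model one records only
$$y_i=a_i^\top\Sigma_Ta_i+\eta_i,\qquad \Sigma_T=\frac1T\sum_{t=1}^Tx_tx_t^\top,\qquad i=1,\dots,m. \tag{1}$$
With isotropic random $a_i$, convex programs recover a rank-$r$ matrix from $O(rd)$ measurements [2], and the optimal Frobenius error at noise level $\delta$ is of order $\delta\sqrt{rd/m}$ [3]. Recent work treats heavy-tailed designs and factorized algorithms [4, 5]. An oracle that knows the range of $\Sigma^*$ has the smaller error $\delta r/\sqrt m$.

Following [6], the paper [1] seeks this oracle rate through the SCAD and MCP penalties [7, 8]. Its main theorem (Theorem 5) asserts, under restricted strong convexity and smoothness of the least squares loss $f$, that
$$\|\widehat\Sigma-\Sigma^*\|_F\lesssim\vartheta\sqrt{|\mathcal S_1|}+\lambda\sqrt{|\mathcal S_2|}.$$
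The sets $\mathcal S_1,\mathcal S_2$ index the large and small nonzero eigenvalues, and $\vartheta$ is the norm of $\nabla f(\Sigma^*)$ compressed to the leading eigenspace. The resulting explicit rate, stated there with a further factor $T^{-1/2}$, is
$$\frac{\delta}{\sqrt m}\Big(|\mathcal S_1|+\sqrt{|\mathcal S_2|\,d}\Big). \tag{2}$$
The proof omits the error from rotating the eigenspace, and the assertion is false (Remark 6). In fact (2) fails for every non-adaptive design, so a valid improvement must let the sensing vectors depend on earlier responses.

Our contributions are as follows.

- For Gaussian samples and noise, we prove (2), up to the sampling error $\|\Sigma_T-\Sigma^*\|_F$, with $d$ replaced by
$$D_{\rm G}=r\log\frac{e(T\wedge d)}r+\log d.$$
When $r\ge\log d$, this has a bound that does not involve $d$.
- For arbitrary samples and sub-Gaussian noise, we prove the same bound in $K+1$ rounds with $d$ replaced by
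$$D_K=r\min_{j\in\{1,\dots,K\}}j\,(d/r)^{1/j}.$$
Since $D_1=d$, two rounds already give (2). For every $K$ we have $D_K\gtrsim r\log(ed/r)$, and $D_{\rm G}$ can lie below this floor by an unbounded factor.
- With $D$ either quantity, exact rank recovery and the oracle rate hold once the nonzero eigenvalues exceed $C\delta\sqrt{D/m}$. The condition in [1] is of order $\delta\sqrt{rd/m}$. A single lower bound shows that our rates and thresholds are sharp.

The closest earlier work concerns bandits. Lattimore and Hao [9] showed that adaptivity gains a factor $\sqrt d$ in rank one, up to logarithms. Huang et al. [10] applied the noisy power method [11] in higher rank, with bounds that suppress logarithms and involve eigengaps, condition numbers or extra powers of the rank. Kacham and Woodruff [12] bounded from below the number of rounds needed for adaptive matrix recovery. These works do not determine the dependence on $T$, or the error for each $K$.

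We borrow several ideas. Meyer, Musco and Musco [13] showed that single-vector Krylov methods benefit from randomly separated eigenvalues. Their bounds use the smallest gap, whereas we control a product of gaps by a Kac–Rice argument. Gaussian conditioning for adaptive queries and a determinant potential appear in Simchowitz, El Alaoui and Recht [14]. Our reconstruction is a Nyström approximation [15]. Our lower bound combines the van Trees method [16] with a self-normalized potential in the style of [17]. Posterior Fisher information is also used for bandit lower bounds in [18].

## 2. Compressive Covariance Sketching

We write $\|\cdot\|$ for the spectral or Euclidean norm and $\sigma_i(\cdot)$ for the $i$-th largest eigenvalue. Also, $\operatorname{sym}A=(A+A^\top)/2$, and $[A]_+$ is the positive part of a symmetric matrix. A *frame* is a matrix with orthonormal columns. The letters $c,C,C_0,C_1$ denote positive universal constants.

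### 2.1. The Quadratic Measurement Model

We observe (1), with $\operatorname{rank}\Sigma_T\le r\le d$. The noise variables are independent, centered and sub-Gaussian with variance proxy $\delta^2>0$. They are independent of the samples and of any randomization. The bound $r$ and the level $\delta$ are known.

**Definition 1.** *A $K$-round procedure takes at most $m$ measurements in $K$ batches, each chosen from the earlier responses and independent randomness, subject to $\sum_i\|a_i\|^4\le md^2$.*

The i.i.d. sub-Gaussian vectors of [1] have $\mathbb E\|a_i\|^4\asymp d^2$, so they use the same budget up to a constant. Our vectors satisfy $\|a_i\|^2\le d$.

### 2.2. The Proposed Estimator

**Assumption 2.** *The penalty $p_\lambda$ is non-decreasing, $p_\lambda(0)=0$, and $0<p_\lambda(t)\le\lambda t$ for $t>0$. It is constant on $[\alpha,\infty)$ for some $\alpha\ge\lambda$.*

SCAD and MCP satisfy this with $\alpha$ a constant multiple of $\lambda$.

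All rounds but the last produce a pilot estimate $Z$. Let $\widehat U$ be the frame of eigenvectors of $Z$ with eigenvalue at least $4\alpha$. The last round produces a noisy copy $Y$ of $\Sigma_T\widehat U$, and we set
$$\widehat\Sigma=\arg\min_{\Sigma\succeq0}\Big\{\frac12\|Y-\Sigma\widehat U\|_F^2+\sum_{i=1}^dp_\lambda(\sigma_i(\Sigma))\Big\}. \tag{3}$$
On the event of our main theorem, this non-convex problem has the unique solution
$$\widehat\Sigma=\widetilde YW^{-1}\widetilde Y^\top,\qquad W=\operatorname{sym}(\widehat U^\top Y),\qquad\widetilde Y=Y-\widehat U(\widehat U^\top Y-W). \tag{4}$$
We output zero if $\widehat U$ is empty or $W$ is not positive definite.

## 3. Sensing Algorithm

Let $R\in\mathbb R^{d\times n}$ and $U\in\mathbb R^{d\times k}$ be frames, and let $m'\ge2nk$. For each pair of columns, measure each of the two vectors $\frac{\sqrt d}2(R_i\pm U_j)$ exactly $\ell=\lfloor m'/(2nk)\rfloor$ times. Subtract the two averages and divide by $d$. This uses at most $m'$ measurements and returns
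$$\operatorname{Measure}(R,U,m')=R^\top\Sigma_TU+E.$$
The entries of $E$ are independent and centered, with variance proxy
$$s^2=\frac{2\delta^2}{\ell d^2}\le\frac{8\delta^2nk}{m'd^2}. \tag{5}$$

There are two search routines.

- For Gaussian samples and noise with $T\le d$, use Lanczos search, and put $J=D_{\rm G}/r$ and $q=1$.
- Otherwise use block search. Let $J$ attain the minimum in $D_K$, and put $q=(d/r)^{1/J}$. For Gaussian samples with $T>d$, take $K=\lceil\log(ed/r)\rceil$, which gives $D_K\le eD_{\rm G}$.

In both cases set
$$\kappa=Jq,\quad\nu=\delta\sqrt{r/m},\quad\mu=\nu/\sqrt\kappa,\quad k=\min\{30r,d\},\quad n=\max\{k,\lceil d/J\rceil\}.$$
Then $1\le J\le\kappa\le2d/r$ and $d/J\le n\le60d/J$.

**Algorithm 1 (Adaptive sketching).**

1. If $k=d$, put $U=I$. Otherwise draw a uniform frame $R\in\mathbb R^{d\times n}$, obtain a frame $O\in\mathbb R^{n\times k}$ from Algorithm 2 or 3, and put $U=RO$.
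2. Let $Y_0=\operatorname{Measure}(I,U,m/3)$ and $Z=Y_0\big([\operatorname{sym}(U^\top Y_0)]_++\mu I\big)^{-1}Y_0^\top$.
3. Let $Y=\operatorname{Measure}(I,\widehat U,m/3)$ and output (4).

**Algorithm 2 (Lanczos search).** Put $L=\min\{n,\lceil C_1D_{\rm G}\rceil\}$ and draw a uniform unit vector $u_1\in\mathbb R^n$. Let $P_j$ project onto the span of $u_1,\dots,u_j$. For $j=1,\dots,L$:

1. Let $b_j=\operatorname{Measure}(R,Ru_j,m/(3L))$ and draw $g_j\sim N(0,1)$.
2. Put $h_j=\sum_{i<j}(h_i^\top u_j)u_i+(I-P_{j-1})b_j+sg_ju_j$.
3. If $j<L$, let $u_{j+1}$ be $(I-P_j)h_j$, normalized.

Output the top $k$ eigenvectors of the symmetric matrix $P_L\sum_jh_ju_j^\top$.

**Algorithm 3 (Block search).** Draw a uniform frame $O_0\in\mathbb R^{n\times k}$. For $j=1,\dots,J-1$, let $O_j$ be a frame spanning the range of
$$Y_j=\operatorname{Measure}(R,RO_{j-1},m/(3J))+sG_j,$$
where $G_j$ is a fresh standard Gaussian matrix. Output $O_{J-1}$.

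Since $Ln\le Crd$ in Algorithm 2 and $Jnk\le Crd$ in Algorithm 3, every call is feasible when $m\ge C_0rd$. All steps take polynomial time.

## 4. Main Theories

We state the two settings, then the upper and lower bounds. The proofs are in the appendix.

### 4.1. Backgrounds and Assumptions

**Assumption 3 (Gaussian samples).** *The $x_t$ are i.i.d. $N(0,\Sigma^*)$, with $\operatorname{rank}\Sigma^*\le r$ and $T\ge C_0r$, and $\eta_i\sim N(0,\delta^2)$. In this case $D=D_{\rm G}$.*

**Assumption 4 (Arbitrary samples).** *The samples span at most $r$ dimensions, and an integer $K\ge1$ is given. In this case $D=D_K$ and block search is used.*

Algorithm 1 takes $O(D_{\rm G})$ rounds under Assumption 3. Under Assumption 4, it produces $Z$ within $K$ rounds and $\widehat\Sigma$ within $K+1$. We assume no restricted convexity, eigengap or bound on the condition number.

With $\sigma_i^*=\sigma_i(\Sigma^*)$, define
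$$\mathcal S_1=\{i:\sigma_i^*\ge10\alpha\},\qquad\mathcal S_2=\{i:0<\sigma_i^*<10\alpha\}.$$

### 4.2. Statistical Properties

**Theorem 5.** *Suppose that Assumption 2 and one of Assumptions 3 and 4 hold. Let $m\ge C_0rd$ and $\lambda\ge C_0\delta\sqrt{D/m}$. With probability at least $1-e^{-2r}$, we have $\|Z-\Sigma_T\|\le C\delta\sqrt{D/m}$, problem (3) has the unique solution (4), $\operatorname{rank}\widehat\Sigma\le\operatorname{rank}\Sigma_T$, and*
$$\|\widehat\Sigma-\Sigma^*\|_F\le C\bigg(\frac{\delta|\mathcal S_1|}{\sqrt m}+\Big(\sum_{i\in\mathcal S_2}\sigma_i^{*2}\Big)^{1/2}+\|\Sigma_T-\Sigma^*\|_F\bigg). \tag{6}$$
*The bound also holds with $\Sigma_T$ in place of $\Sigma^*$ throughout.*

For SCAD or MCP with $\lambda=C_0\delta\sqrt{D/m}$, the first two terms of (6) are at most a constant times
$$\frac\delta{\sqrt m}\Big(|\mathcal S_1|+\sqrt{|\mathcal S_2|\,D}\Big).$$
For example, under Assumption 3 with $T=O(r)$ and $r\ge\log d$, we obtain $\|\widehat\Sigma-\Sigma_T\|_F\lesssim\delta r/\sqrt m$ with no condition on the eigenvalues.

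**Remark 6.** The subspaces $\mathcal T$ and $\mathcal T^\perp$ used in [1] are not complementary, since both omit the off-diagonal blocks. For a counterexample to Theorem 5 there, take a design whose loss $f$ is sufficiently strongly convex on symmetric matrices, and let $\Sigma^*=\alpha e_1e_1^\top$. Choose the residuals so that $\nabla f(\Sigma^*)=-\frac\lambda2(e_1e_2^\top+e_2e_1^\top)$. Then $\vartheta=0$ and there are no small eigenvalues, so that theorem gives $\widehat\Sigma=\Sigma^*$. But rotating $e_1$ slightly toward $e_2$ decreases $f$ and preserves the penalty.

**Corollary 7 (Oracle Property).** *Suppose also that $\Sigma_T$ has rank $r_0$ and that its nonzero eigenvalues are at least $5\alpha$. On the event of Theorem 5,*
$$\operatorname{rank}\widehat\Sigma=r_0,\qquad\|\widehat\Sigma-\Sigma_T\|\le C\delta\sqrt{r_0/m},\qquad\|\widehat\Sigma-\Sigma_T\|_F\le C\delta r_0/\sqrt m.$$

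For the lower bounds, let $\mathcal C(\sigma)$ consist of the positive semidefinite matrices of rank at most $r$ whose nonzero eigenvalues lie in $[\sigma,16\sigma]$. We allow $T=\infty$, meaning $\Sigma_T=\Sigma^*$. This case falls under Assumption 4, because every such matrix is the sample covariance matrix of some data set.

**Theorem 8.** *Let the samples and noise be Gaussian, with $d\ge C_0$ and $C_0r\le T\le\infty$. Let $\sigma>0$ and $\beta=m\sigma^2/(r\delta^2)$. For every $K$-round procedure and estimator $\widehat\Sigma$, there is $\Sigma^*\in\mathcal C(\sigma)$ such that, with probability at least $1/2$,*
$$\|\widehat\Sigma-\Sigma^*\|_F^2\ge c\,r\sigma^2\min\bigg\{1,\ \frac1\beta+d\Big(1+\frac{Cr\beta}K\Big)^{-K}+\frac{T\wedge d}r\Big(1+\frac{C\beta}K\Big)^{-K}\bigg\}. \tag{7}$$

**Corollary 9.** *In the setting and sense of Theorem 8, the following hold for the Frobenius error.*

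*(a) For $K=1$ and every $\sigma\ge\delta\sqrt{d/m}$, the error is at least $c\delta\sqrt{rd/m}$.*

*(b) For every $K$ and every $\sigma\ge\delta\sqrt{r/m}$, the error is at least $c\delta r/\sqrt m$.*

*(c) Let $D=D_{\rm G}$ with $K$ arbitrary, or let $D=D_K$ with $T=\infty$. For $\sigma$ a small constant multiple of $\delta\sqrt{D/m}$, the error is at least $c\delta\sqrt{rD/m}$.*

*(d) Let $T=\infty$, $d/r\to\infty$ and $\sigma=o(\delta\sqrt{D_K/m})$. No $(K+1)$-round procedure has error $O_P(\delta r/\sqrt m)$ uniformly over matrices of rank at most $r$ whose nonzero eigenvalues are at least $\sigma$.*

Part (a) rules out (2) for non-adaptive designs, however large the eigenvalues are. Part (b) shows that the rate in Corollary 7 is optimal, and parts (c) and (d) show that its threshold has the right order.

Part (c) also identifies the minimax rate. We have $\operatorname{rank}(Z-\Sigma_T)\le31r$, and $\mathbb E\|\Sigma_T-\Sigma^*\|_F^2\le2r^2\|\Sigma^*\|^2/T$ for Gaussian samples. Suppose that $m\ge C_0rd$ and $\delta\sqrt{D/m}\le\Lambda\le\delta\sqrt{DT/(rm)}$. Then, in both cases of (c), the minimax median error over $\{\operatorname{rank}\Sigma^*\le r,\ \|\Sigma^*\|\le\Lambda\}$ is of order $\delta\sqrt{rD/m}$, and $Z$ attains it.

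## 5. Conclusion and Discussion

The oracle rate proposed in [1] requires adaptive sensing. With adaptivity, the dimension in the small-eigenvalue term can be reduced to $D_{\rm G}$ or $D_K$, and no further.

The results have three limitations. Each round needs access to the same $\Sigma_T$, which for a stream means another pass. The bound with $D_{\rm G}$ uses Gaussian samples and noise. The failure probability is $e^{-2r}$, although it can be reduced by enlarging the rank bound $r$. We leave open the exact rate when $T$ and $K$ are both restricted.

## A. Appendices

### A.1. Technical Lemmata

Call an event *likely* if it has probability at least $1-e^{-5r}$. The proof of Theorem 5 intersects fewer than twenty likely events, and $20e^{-5r}\le e^{-2r}$. By Markov's inequality, a variable with $L^{2r}$ norm at most $b$ is likely at most $Cb$.

We use three standard facts.

- **(F1)** Let $E$ have $b$ columns and independent centered entries of variance proxy $s^2$. For a fixed frame $Q$ with $a$ columns, $\|Q^\top E\|$ has $L^p$ norm at most $Cs(\sqrt a+\sqrt b+\sqrt p)$. This is the net argument of [19, Theorem 4.4.5].
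- **(F2)** For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [20].
- **(F3)** For a standard Gaussian $r\times b$ matrix $G$ with $b\ge r+4$, and $t\ge1$, we have $\mathbb P(\|G^\dagger\|\ge et\sqrt b/(b-r+1))\le t^{-(b-r+1)}$ [21, Proposition 10.4]. Hence $\|G^\dagger\|$ has $L^{12r}$ norm at most $C/\sqrt b$ when $b\ge29r$.

A uniform $a\times b$ frame can be written $R=G(G^\top G)^{-1/2}$ with $G$ Gaussian, so $RR^\top\succeq GG^\top/\|G\|^2$. For a fixed $a\times r$ frame $Q$ and $b\ge30r$, (F1), (F3) and Hölder's inequality give
$$\big\|\,\|(Q^\top RR^\top Q)^{-1}\|\,\big\|_{L^{2r}}\le Ca/b. \tag{8}$$

The first lemma quantifies how sampling separates the eigenvalues, uniformly over the population spectrum.

**Lemma 10.** *Fix $\Xi\in\mathbb R^{n\times\rho}$ of rank $\rho\ge1$ and a symmetric matrix $H$ with $\|H\|\le\epsilon$. Let $\Omega$ be the sample covariance matrix of $T\ge2\rho$ standard Gaussian vectors in $\mathbb R^\rho$. Let $t_1\ge\dots\ge t_n$ be the eigenvalues of $H+\Xi\Omega\Xi^\top$, and put*
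$$\Gamma=\max_{i:\,t_i>4\epsilon}\ \prod_{j\le\rho,\ j\ne i}\frac{t_i+|t_j|}{|t_i-t_j|},\qquad\mathcal E=\{\tfrac12I\preceq\Omega\preceq2I\},$$
*with an empty maximum equal to zero. Then $\mathbb E[\Gamma\mathbf 1_{\mathcal E}]\le(CT/\rho)^{\rho/2}$.*

*Proof.* The case $\rho=1$ is trivial. Let $\gamma_j=\sigma_j(\Xi^\top\Xi)$. For $t>4\epsilon$ define
$$A(t)=\big(\Xi^\top(tI-H)^{-1}\Xi\big)^{-1}.$$
Then $A(t)^{-1}\succeq\frac4{5t}\Xi^\top\Xi$, and Sylvester's identity gives
$$\prod_{j=1}^n(t-t_j)=\det(tI-H)\,\frac{\det(A(t)-\Omega)}{\det A(t)}. \tag{9}$$

Work on $\mathcal E$, and let $t=t_i$ attain the maximum. By Weyl's inequalities, $\sigma_j(H)\le t_j\le\epsilon$ for $j>\rho$, and $\gamma_j/2-\epsilon\le t_j\le2\gamma_j+\epsilon$ for $j\le\rho$. Thus $i\le\rho$, and $t$ lies in the deterministic open set
$$\mathcal I=(4\epsilon,\infty)\cap\bigcup_{j\le\rho}(\gamma_j/3,3\gamma_j),\qquad\text{for which}\quad\int_{\mathcal I}\frac{dt}t\le3\rho.$$

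Define $\phi(t,v)=(A(t)-\Omega)v$ on $\mathcal I\times\mathbb S^{\rho-1}$. By (9), $\phi(t_i,v)=0$ for some unit $v$. The symmetric matrix $A(t_i)-\Omega$ then preserves $v^\perp$. So the absolute Jacobian of $\phi$ at this zero is
$$\mathcal J=|v^\top A'(t)v|\,\big|\det\big((A(t)-\Omega)|_{v^\perp}\big)\big|=\Big|\frac d{dt}\det(A(t)-\Omega)\Big|.$$
Differentiate (9) at $t_i$, and use $0<t-t_j\le t-\sigma_j(H)$ for $j>\rho$. This gives
$$\prod_{j\le\rho,\ j\ne i}|t-t_j|\ge(3t/4)^\rho\,\mathcal J/\det A(t).$$
Next, $t+|t_j|\le\frac52t\big(1+\frac{4\gamma_j}{5t}\big)$, so the numerator of $\Gamma$ is at most $t^{-1}(5t/2)^\rho\det(I+A(t)^{-1})$. Finally, $\|(I+A(t))v\|=\|v+\Omega v\|\le3$. Together these give
$$\Gamma\le10^\rho\,\frac{g(t,v)}{\mathcal J},\qquad g(t,v)=\frac{\det(I+A(t))}{t\,\|(I+A(t))v\|^\rho}.$$

Let $b_\eta$ be the volume of a ball of radius $\eta$ in $\mathbb R^\rho$. Rescaling by $\eta$ around the zero and applying Fatou's lemma gives
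$$\frac{g(t_i,v)}{\mathcal J}\le\liminf_{\eta\downarrow0}\frac1{b_\eta}\int_{\mathcal I}\int_{\mathbb S^{\rho-1}}g(t,w)\,\mathbf 1\{\|\phi(t,w)\|<\eta\}\,dw\,dt.$$
This includes the case $\mathcal J=0$, in which both sides are infinite.

For a fixed unit $w$, the variable $w^\top\Omega w\sim\chi_T^2/T$ has density at most $C\sqrt T$. Given this variable, the component of $\Omega w$ in $w^\perp$ is centered Gaussian with covariance $(w^\top\Omega w)I/T$. Since $w^\top\Omega w\ge1/2$ on $\mathcal E$,
$$\mathbb P\big(\mathcal E,\ \|\phi(t,w)\|<\eta\big)\le CT^{\rho/2}b_\eta.$$
The polar formula for the volume of an ellipsoid gives $\int g(t,w)\,dw=|\mathbb S^{\rho-1}|/t$. A second use of Fatou's lemma yields
$$\mathbb E[\Gamma\mathbf 1_{\mathcal E}]\le10^\rho\cdot CT^{\rho/2}\cdot3\rho\,|\mathbb S^{\rho-1}|\le(CT/\rho)^{\rho/2}.\qquad\square$$

For the next two lemmas, write $\Sigma_T=XX^\top$ with $X\in\mathbb R^{d\times r}$, let $S'=R^\top\Sigma_TR$, and assume $k=30r<d$.

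**Lemma 11.** *Under Assumption 3 with $T\le d$, the frame $U=RO$ obtained from Algorithm 2 likely satisfies*
$$X^\top RR^\top X\preceq Cq\,(X^\top UU^\top X+\mu I). \tag{10}$$

*Proof.* Let $H=s(G+G^\top)/\sqrt2$, where $G$ is an independent standard Gaussian $n\times n$ matrix, and put $\widetilde S=S'+H$. Given the samples and $R$, the sequence $(u_j,h_j)$ has the same law as the sequence generated with $h_j=\widetilde Su_j$.

To see this, condition on the first $j-1$ steps of the latter process. By orthogonal invariance and induction, the compression of $H$ to the complement of $u_1,\dots,u_{j-1}$ is a fresh matrix from the same Gaussian ensemble. Hence $(I-P_{j-1})Hu_j$ is centered Gaussian with covariance $s^2(I-P_{j-1}+u_ju_j^\top)$. The remaining components of $\widetilde Su_j$ are determined by symmetry. This is exactly step 2 of Algorithm 2.

We may therefore assume $h_j=\widetilde Su_j$. Then $P_L$ projects onto $\{\pi(\widetilde S)u_1:\deg\pi<L\}$. By (F1) and (5), it is likely that
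$$\|H\|\le\epsilon:=Cs\sqrt n\le C\delta\frac nd\sqrt{\frac Lm}\le C\mu.$$

We claim that $\|(I-P_L)\widetilde S\|\le5\epsilon$. This is clear if $L=n$ or $\Sigma^*=0$. Otherwise $S'=\Xi\Omega\Xi^\top$ as in Lemma 10, with $\rho=\operatorname{rank}\Sigma^*\le r$ and $\Omega$ independent of $(\Xi,H)$. By (F2), Lemma 10 and Markov's inequality, it is likely that $\log\Gamma\le Cr\log(eT/r)$. Let $(t_i,v_i)$ be the eigenpairs of $\widetilde S$. Since $u_1$ is uniform and independent of $\widetilde S$, it is likely that $|u_1^\top v_i|\ge e^{-Cr}/\sqrt n$ for all $i\le\rho$.

For $t_i>4\epsilon$, take
$$\pi_i(z)=\Big(\frac z{t_i}\Big)^{L-r}\prod_{j\le\rho,\ j\ne i}\frac{z-t_j}{t_i-t_j}.$$
This polynomial has degree less than $L$. It equals one at $t_i$ and vanishes at the other top $\rho$ eigenvalues. The remaining eigenvalues lie in $[-\epsilon,\epsilon]$, where $|\pi_i|\le(\epsilon/t_i)^{L-r}\Gamma$. As $(I-P_L)\pi_i(\widetilde S)u_1=0$,
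$$t_i\|(I-P_L)v_i\|\le\epsilon\,4^{1+r-L}\,\Gamma/|u_1^\top v_i|\le\epsilon/r,$$
provided $C_1$ is large. The other eigenvalues contribute at most $4\epsilon$ in norm, which proves the claim.

It follows that $\|S'-P_L\widetilde SP_L\|\le11\epsilon$. By Weyl's inequality, all eigenvalues of $P_L\widetilde SP_L$ after the $k$-th are at most $11\epsilon$. So the compression of $S'$ to the complement of $O$ has norm at most $22\epsilon$. Equivalently,
$$X^\top R(I-OO^\top)R^\top X\preceq22\epsilon I\preceq C\mu I.$$
This gives (10). Enlarging the constants makes the intersection of the events above likely. $\square$

**Lemma 12.** *For any fixed $\Sigma_T$ of rank at most $r$, the frame $U=RO$ obtained from Algorithm 3 likely satisfies (10).*

*Proof.* After a right rotation of $X$, write $R^\top X=Q\Lambda^{1/2}$ with $Q$ a frame and $\Lambda$ diagonal. For $\theta>0$ chosen below, let $\Pi$ be the diagonal projector onto $\{i:\Lambda_{ii}\ge\theta\}$. Put $H_j=Q^\top O_jO_j^\top Q$. We construct numbers $w_j$ with $H_j\succeq\Pi/w_j$, starting from $w_0=\|H_0^{-1}\|$. By (8), $\|w_0\|_{L^{2r}}\le Cd/r=Cq^J$.

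Write $Y_j=S'O_{j-1}+E$, where $E$ includes $sG_j$, and let
$$B=Q^\top Y_j=\Lambda Q^\top O_{j-1}+Q^\top E.$$
Conditionally on everything except $G_j$, the matrix $B$ is a fixed $r\times k$ matrix plus $s$ times a standard Gaussian one. Restrict it to $k-r$ dimensions in the kernel of the fixed matrix. Then (F3) shows that $B$ has rank $r$ and that $\|B^\dagger\|$ has $L^{12r}$ norm at most $C/(s\sqrt k)$.

Put $\xi=1+\|Q^\top E\|\|B^\dagger\|$. For every $v$ we have $\|O_{j-1}^\top Q\Lambda v\|\le\xi\|B^\top v\|$, so
$$BB^\top\succeq\xi^{-2}\Lambda H_{j-1}\Lambda\succeq\frac{\theta^2}{\xi^2w_{j-1}}\Pi.$$
Moreover $Y_j^\top Y_j\preceq B^\top B+\|E\|^2I$, and therefore
$$H_j=B(Y_j^\top Y_j)^{-1}B^\top\succeq BB^\top(BB^\top+\|E\|^2I)^{-1}.$$
The function $t\mapsto t/(t+\|E\|^2)$ is operator monotone. We may thus take
$$w_j=1+\xi^2\|E\|^2w_{j-1}/\theta^2.$$

By (F1), Hölder's inequality and (5), the conditional $L^{2r}$ norm of $\xi^2\|E\|^2$ given the past is at most $Cs^2n\le C\nu^2/J=Cq\mu^2$. Choose $\theta$ to be a large constant times $q\mu$. Then
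$$\|w_j\|_{L^{2r}}\le1+\|w_{j-1}\|_{L^{2r}}/(2q),$$
so $\|w_{J-1}\|_{L^{2r}}\le Cq$. Finally,
$$X^\top RR^\top X=\Lambda\preceq\Lambda^{1/2}\Pi\Lambda^{1/2}+\theta I\preceq w_{J-1}X^\top UU^\top X+\theta I.\qquad\square$$

**Lemma 13.** *Let $W_0$ be symmetric, $W=W_0+E_0\succ0$ and $Y=AW_0+E$. With $e=\|E\|+\|A\|\|E_0\|$,*
$$\|YW^{-1}Y^\top-AW_0A^\top\|\le\|A\|^2\|E_0\|+2\|A\|e+e^2\|W^{-1}\|.$$

*Proof.* Substitute $Y=AW+(E-AE_0)$ and expand. $\square$

### A.2. Proof of Theorem 5

*Proof.* Write $S=\Sigma_T=XX^\top$ and $s_i=\sigma_i(S)$.

**The pilot.** Put $F=U^\top X$. By (8), it is likely that $X^\top X\preceq CJ\,X^\top RR^\top X$. Together with (10), this gives
$$\|X(F^\top F+\mu I)^{-1}X^\top\|\le C\kappa. \tag{11}$$
If $k=d$, then $U=I$ and (11) is immediate.

Let $W_0=FF^\top+\mu I$ and $A=XF^\top W_0^{-1}$. Then
$$S-AW_0A^\top=\mu X(F^\top F+\mu I)^{-1}X^\top,\qquad AA^\top\preceq X(F^\top F+\mu I)^{-1}X^\top.$$
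We have $Y_0=AW_0+E$. By (F1) and (5), it is likely that $\|E\|\le C\nu$ and $\|U^\top E\|\le C\nu\sqrt{r/d}\le C\mu$. The matrix inverted in the definition of $Z$ is at least $\mu I$, and it differs from $W_0$ by at most $2\|U^\top E\|$ in norm. Lemma 13 and (11) give
$$\|Z-S\|\le C(\kappa\mu+\sqrt\kappa\,\nu+\nu^2/\mu)\le C\delta\sqrt{D/m}\le\alpha.$$

**The selected subspace.** Let $\hat r$ be the number of columns of $\widehat U$. By Weyl's inequality,
$$s_i\ge3\alpha\quad(i\le\hat r),\qquad s_i<5\alpha\quad(i>\hat r). \tag{12}$$
In particular $\hat r\le\operatorname{rank}S$.

Redefine $W_0=\widehat U^\top S\widehat U\succeq3\alpha I$ and $A=S\widehat UW_0^{-1}$. Let $\widehat U_\perp$ be a complementary frame. Then $\widehat U^\top A=I$, and
$$B:=\widehat U_\perp^\top A=\widehat U_\perp^\top(S-Z)\widehat UW_0^{-1}$$
has norm at most $1/3$.

Write $Y=S\widehat U+E$. It is likely that $\|E\|\le C\delta\sqrt{\hat r/m}\le\alpha/2$. Then $\|W-W_0\|\le\|E\|$, $W\succeq\frac52\alpha I$, and $\|\widetilde Y-AW_0\|\le2\|E\|$. By Lemma 13, the matrix (4) satisfies
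$$\|\widehat\Sigma-AW_0A^\top\|\le C\delta\sqrt{\hat r/m}. \tag{13}$$
Both matrices in (13) have rank $\hat r$.

**The solution of (3).** Since $\widehat U^\top Y-W$ is skew-symmetric, replacing $Y$ by $\widetilde Y$ changes the objective by a constant. After this replacement, (4) has zero loss and objective at most $\hat rp_\lambda(\alpha)$.

For any $\Sigma\succeq0$, let $t_i=\sigma_i(\widehat U^\top\Sigma\widehat U)\le\sigma_i(\Sigma)$. By the Hoffman–Wielandt inequality, the objective at $\Sigma$ is at least
$$\sum_{i\le\hat r}\Big[\tfrac12(t_i-\sigma_i(W))^2+p_\lambda(t_i)\Big].$$
Each summand is at least $p_\lambda(\alpha)$. It is strictly larger if $t_i<\alpha$, because $\frac98\alpha^2>\lambda\alpha\ge p_\lambda(\alpha)$. Hence (4) is a minimizer, and every minimizer has all $t_i\ge\alpha$.

The top $\hat r$ eigenvalues of a minimizer thus account for its whole objective value. So it has rank $\hat r$ and satisfies $\Sigma\widehat U=\widetilde Y$. These two properties force $\Sigma=\widetilde YW^{-1}\widetilde Y^\top$.

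**The discarded part.** In the basis $(\widehat U,\widehat U_\perp)$, we have $S-AW_0A^\top=\operatorname{diag}(0,S_\perp)$, where $S_\perp$ is the Schur complement of $W_0$. It satisfies $0\preceq S_\perp\preceq\widehat U_\perp^\top S\widehat U_\perp\preceq5\alpha I$, and
$$\operatorname{diag}(W_0,\tfrac35S_\perp)\preceq\operatorname{diag}(W_0,S_\perp)=\begin{pmatrix}I&0\\-B&I\end{pmatrix}S\begin{pmatrix}I&0\\-B&I\end{pmatrix}^{\!\top}.$$
The $(\hat r+j)$-th eigenvalue on the left is $\frac35\sigma_j(S_\perp)$. On the right it is at most $(4/3)^2s_{\hat r+j}$. Thus $\sigma_j(S_\perp)\le3s_{\hat r+j}$, and (13) gives
$$\|\widehat\Sigma-S\|_F\le C\frac{\delta\hat r}{\sqrt m}+3\Big(\sum_{i>\hat r}s_i^2\Big)^{1/2}. \tag{14}$$

**Comparison with $\Sigma^*$.** Let $r_1=|\mathcal S_1|$ and $b=\|S-\Sigma^*\|_F$. By Hoffman–Wielandt, $\sum_i(s_i-\sigma_i^*)^2\le b^2$. Therefore
$$z:=\Big(\sum_{i>r_1}s_i^2\Big)^{1/2}\le\Big(\sum_{i\in\mathcal S_2}\sigma_i^{*2}\Big)^{1/2}+b.$$
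For $r_1<i\le\hat r$, (12) gives $s_i\ge\nu$. Hence
$$\frac{\delta\hat r}{\sqrt m}\le\frac{\delta r_1}{\sqrt m}+\nu\sqrt{(\hat r-r_1)_+}\le\frac{\delta r_1}{\sqrt m}+z.$$
For $\hat r<i\le r_1$, (12) gives $s_i\le|s_i-\sigma_i^*|$. Hence $(\sum_{i>\hat r}s_i^2)^{1/2}\le z+b$. Substituting into (14) proves (6). This last step applies to any positive semidefinite comparison matrix, including $S$. $\square$

### A.3. Proof of Corollary 7

*Proof.* By (12), $\hat r=r_0$. Then $S_\perp=0$, so $AW_0A^\top=\Sigma_T$. Both bounds follow from (13). $\square$

### A.4. Proof of Theorem 8

We first set up a Bayesian problem and prove three lemmas. Replacing $r$ by $\max\{1,\lfloor r/16\rfloor\}$ changes only the constants in (7), so assume $r\le d/16$.

Let $X\in\mathbb R^{d\times r}$ be standard Gaussian, $\tau=4\sigma/d$, and $\Sigma^*=\tau XX^\top$. Generate the samples as $\sqrt\tau Xz_t$, with independent standard Gaussian $z_t$. Then $\Sigma_T=\tau X\Omega X^\top$, where $\Omega=T^{-1}\sum_tz_tz_t^\top$ is independent of $X$. If $T=\infty$, take $\Omega=I$.

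Let $\mathcal G$ be the event that all singular values of $X$ lie in $[\sqrt d/2,2\sqrt d]$. On $\mathcal G$ we have $\Sigma^*\in\mathcal C(\sigma)$. By (F2), $\mathbb P(\mathcal G)\ge0.9$ and $\mathbb E\|X\|^2\le5d$. Also, with probability at least $0.95$,
$$\|\Omega-I\|\le\omega:=C\sqrt{r/T}\le1/2. \tag{15}$$

Suppose that the error is at most $\tau\epsilon$ with probability at least $1/2$ for every member of $\mathcal C(\sigma)$. We bound $\epsilon$ from below. Put $\Delta=XX^\top-\widehat\Sigma/\tau$. By averaging, there is a value of $\Omega$ satisfying (15) such that, given this value,
$$\mathbb P(\mathcal G,\ \|\Delta\|_F\le\epsilon)\ge3/8. \tag{16}$$
Fix that value from now on.

Let $\mathcal F_j$ be generated by the procedure's randomness and its first $j$ batches, and write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$. The posterior density of $X$ is proportional to $\exp(-\frac12\|X\|_F^2-\ell_j(X))$, where
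$$\ell_j(X)=\frac1{2\delta^2}\sum_{i\text{ in batches }1,\dots,j}\big(y_i-\tau a_i^\top X\Omega X^\top a_i\big)^2.$$
Put $M_j=-\nabla\ell_j(X)$. Let $F$ be an $\mathcal F_j$-measurable, locally Lipschitz vector field on $\mathbb R^{d\times r}$ such that $F$ and its derivative grow at most polynomially. Integration by parts gives
$$\mathbb E_j\operatorname{div}F=\mathbb E_j\langle X-M_j,F\rangle. \tag{17}$$

At the true $X$ we have $M_j=\frac{2\tau}{\delta^2}\sum_i\eta_ia_ia_i^\top X\Omega$. Given $(X,\mathcal F_{j-1})$, the increment $M_j-M_{j-1}$ is therefore centered, and
$$\mathbb E\big[(M_j-M_{j-1})^\top(M_j-M_{j-1})\mid X,\mathcal F_{j-1}\big]=\Omega X^\top A_jX\Omega, \tag{18}$$
where
$$A_j=\frac{4\tau^2}{\delta^2}\sum_{i\text{ in batch }j}\|a_i\|^2a_ia_i^\top.$$
The matrix $A_j$ is $\mathcal F_{j-1}$-measurable. Definition 1 gives $\sum_j\operatorname{tr}A_j\le rB$, with $B=64\beta$.

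**Lemma 14.** *Condition on $\mathcal F_j$, and let $N\ge r$. For $G\succeq0$ put $V=NI+X^\top GX$ and*
$$\Psi(G)=\mathbb E_j\big[3\log\det V+\operatorname{tr}(M_jV^{-1}M_j^\top)\big].$$
*Then $\Psi(G+G')\le\Psi(G)+22\operatorname{tr}G'$ for every $G'\succeq0$.*

*Proof.* It suffices to bound by $22$ the derivative of $\Psi$ at any $G$ in a direction $aa^\top$ with $\|a\|=1$. Put
$$x=X^\top a,\qquad h=\mathbb E_j[x^\top V^{-1}x],\qquad g^2=\mathbb E_j\|M_jV^{-1}x\|^2.$$
The derivative equals $3h-g^2$.

Let $v=(I+G)^{-1}a$ and $b=X^\top Gv$. Then $X^\top v=x-b$ and $\|v\|\le1$. Since $bb^\top\preceq(v^\top Gv)X^\top GX$ and $v^\top Gv\le1/4$, we have $b^\top V^{-1}b\le1/4$.

Apply (17) to $F=v(V^{-1}x)^\top$. In the direction $ve_l^\top$, the derivative of $x$ is $(v^\top a)e_l$ and that of $V$ is $e_lb^\top+be_l^\top$. Hence
$$\operatorname{div}F=(v^\top a-b^\top V^{-1}x)\operatorname{tr}V^{-1}-b^\top V^{-2}x.$$
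As $\operatorname{tr}V^{-1}\le1$, we get $\mathbb E_j\operatorname{div}F\le1+\sqrt h$. Moreover $\mathbb E_j\langle X,F\rangle\ge h-\frac12\sqrt h$ and $\mathbb E_j\langle M_j,F\rangle\le g$. Thus $h\le1+\frac32\sqrt h+g$, which implies $h\le\frac{17}4+2g$. Finally,
$$3h-g^2\le\tfrac{51}4+6g-g^2\le22.\qquad\square$$

**Lemma 15.** *Let $N_0=r+\omega^2d$ and $\bar N=N_0(1+B/K)^K$. There are an $\mathcal F_K$-measurable matrix $G_K\succeq0$ and number $N_K>0$, with $\operatorname{tr}G_K\le N_K\le\bar N$, such that $V_K=N_KI+X^\top G_KX$ satisfies*
$$\mathbb E\big[\log\det(V_K/N_K)+\operatorname{tr}(M_KV_K^{-1}M_K^\top)\big]\le32r(K\wedge B). \tag{19}$$
*In addition,*
$$\mathbb E\|M_K\|_F^2\le\min\{15rBd,\ 2r(1+3rB/K)^K\}. \tag{20}$$

*Proof.* Starting from $G_0=0$, define
$$c_j=1+\frac{\operatorname{tr}A_j}r,\qquad N_j=c_jN_{j-1},\qquad G_j=c_jG_{j-1}+A_j,\qquad V_j=N_jI+X^\top G_jX.$$
By induction, $r+\operatorname{tr}G_j=r\prod_{i\le j}c_i\le N_j$. The arithmetic–geometric mean inequality gives $N_K\le\bar N$.

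Let $\Phi_j$ be the expression inside (19) at index $j$, so that $\Phi_0=0$. Put
$$\widetilde V=V_j/c_j=V_{j-1}+X^\top A_jX/c_j.$$
Splitting $\Omega=I+(\Omega-I)$ gives
$$\operatorname{tr}(V_j^{-1}\Omega X^\top A_jX\Omega)\le2\operatorname{tr}(I-\widetilde V^{-1}V_{j-1})+\frac{2\omega^2\|X\|^2\operatorname{tr}A_j}{c_jN_0}.$$
The first term on the right is at most $2(\log\det\widetilde V-\log\det V_{j-1})$. We also have $V_j/N_j=\widetilde V/N_{j-1}$, $V_j\succeq\widetilde V$ and $\omega^2/N_0\le1/d$. So (18) and Lemma 14, applied at time $j-1$ with $G'=A_j/c_j$, give
$$\mathbb E[\Phi_j-\Phi_{j-1}]\le\mathbb E\Big[\Big(22+\frac{2\|X\|^2}d\Big)\frac{\operatorname{tr}A_j}{c_j}\Big].$$
Since $\sum_j\operatorname{tr}A_j/c_j\le r(K\wedge B)$ on every sample path, (19) follows.

The first bound in (20) follows from (18), $\|\Omega\|^2\le3$ and $\mathbb E\|X\|^2\le5d$. For the second, apply (17) to $F=aa^\top X$, where $a$ is an $\mathcal F_j$-measurable unit vector. Here $\operatorname{div}F=r$, and Young's inequality gives
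$$\mathbb E_j\|X^\top a\|^2\le2r+\mathbb E_j\|M_j\|_F^2.$$
Diagonalizing $A_j$ and using (18), we obtain
$$\mathbb E_{j-1}\big[2r+\|M_j\|_F^2\big]\le(1+3\operatorname{tr}A_j)\,\mathbb E_{j-1}\big[2r+\|M_{j-1}\|_F^2\big].$$
So $(2r+\|M_j\|_F^2)/\prod_{i\le j}(1+3\operatorname{tr}A_i)$ has non-increasing expectation. At $j=K$ the product is at most $(1+3rB/K)^K$. $\square$

**Lemma 16.** *Let $N>0$ be deterministic, and let $G\succeq0$ be $\mathcal F_K$-measurable with $\operatorname{tr}G\le N$. Put $V=NI+X^\top GX$. Suppose that, with probability at least $7/8$, at least $r/2$ eigenvalues of $V$ are at most $2N$. Then (16) implies*
$$\epsilon^2\ge c\,rd^2\min\{1,d/\mathcal K\},\qquad\mathcal K=\frac Nr\,\mathbb E\operatorname{tr}(M_KV^{-1}M_K^\top).$$

*Proof.* Let $\varphi(u)=\min\{1,(2-u)_+\}$. We apply (17) at time $K$ to $\chi F$, where
$$F=\Delta XV^{-1},\qquad\chi=\varphi\Big(\frac{\|\Delta\|_F}\epsilon\Big)\,\varphi\Big(\frac{\|X\|}{2\sqrt d}\Big).$$
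The linear maps $H\mapsto PHQ$ and $H\mapsto PH^\top Q$ have traces $\operatorname{tr}P\operatorname{tr}Q$ and $\langle P,Q\rangle$, respectively. Therefore
$$\operatorname{div}F=(d+1)\operatorname{tr}(X^\top XV^{-1})+\operatorname{tr}\Delta\operatorname{tr}V^{-1}-\langle\Delta XV^{-1},GXV^{-1}\rangle-\langle\Delta X,GXV^{-1}\rangle\operatorname{tr}V^{-1}.$$

The first term is non-negative. With probability at least $1/4$, the event in (16) and the eigenvalue condition both hold. Then $\chi=1$, and the first term is at least $rd^2/(16N)$.

On the support of $\chi$ we have $\|\Delta\|_F\le2\epsilon$ and $\|X\|\le4\sqrt d$. Also,
$$\|GXV^{-1}\|_F\le\|G^{1/2}\|_F\,\|G^{1/2}XV^{-1/2}\|\,\|V^{-1/2}\|\le1.$$
The other three terms of $\operatorname{div}F$ are thus at most $C\epsilon r\sqrt d/N$ in absolute value. On the same support, almost everywhere,
$$|\langle\nabla\chi,F\rangle|\le\frac{C(d+\epsilon\sqrt d)}N,\qquad|\langle X,F\rangle|\le\frac{C\epsilon d\sqrt r}N,$$
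$$|\langle M_K,F\rangle|\le C\epsilon\sqrt{d/N}\,\|M_KV^{-1/2}\|_F.$$
Taking expectations in (17) and multiplying by $N$ gives
$$c\,rd^2\le C\big(d+\epsilon d\sqrt r+\epsilon\sqrt{rd\mathcal K}\big).$$
For $d\ge C_0$ the first term on the right can be absorbed, and the claim follows. $\square$

*Proof of Theorem 8.* First apply Lemma 16 with $G=0$ and $N=r$. By (20),
$$\mathcal K\le\min\{15Bd,\ 2(1+3rB/K)^K\}.$$

Next let $b=K\wedge B$, and take $G=G_K$ and $N=\bar Ne^{512b}$. If more than $r/2$ eigenvalues of $V$ exceed $2N$, then $\log\det(V_K/N_K)\ge256rb$. By (19), this has probability at most $1/8$, so Lemma 16 applies. Since $V\succeq V_K$,
$$\mathcal K\le32b\,e^{512b}\bar N\le CN_0(1+CB/K)^K.$$
The last step uses $e^{513(u\wedge1)}(1+u)\le1+Cu$ with $u=B/K$.

Finally, $d/N_0\ge c(T\wedge d)/r$, $\tau^2d^2=16\sigma^2$ and $B=64\beta$. The three bounds on $\mathcal K$ show that $(\tau\epsilon)^2$ is at least the right side of (7), because a maximum of three terms is at least a third of their sum. For a smaller radius, the supposition leading to (16) must fail for some member of $\mathcal C(\sigma)$. Halving $c$ completes the proof. $\square$

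### A.5. Proof of Corollary 9

*Proof.* For (a), we have $r\beta\ge d$, so the second summand in (7) is at least $cd/(r\beta)$. For (b), use $\beta\ge1$ and the first summand.

For (c) with $D=D_{\rm G}$, take $r\beta=cD_{\rm G}$ with $c$ small. Then either $Cr\beta\le\log d$ or $C\beta\le\log(e(T\wedge d)/r)$. Since $(1+u/K)^K\le e^u$, the second or third summand in (7) is at least $1/e$.

For the remaining claims, put $x=d/r$ and $\beta=\gamma D_K/r$, where $C\gamma\le1/8$. We show that
$$x(1+C\beta/K)^{-K}\ge\tfrac12\min\{\sqrt x,\ 1/(C\gamma)\}. \tag{21}$$

If $K>\log x$, the choice $j=\max\{1,\lceil\log x\rceil\}$ gives $D_K/r\le e\log(ex)$. Hence $(1+C\beta/K)^K\le\sqrt{ex}$, and (21) follows.

If $K\le\log x$, then $D_K/r\le Kx^{1/K}$, so the left side of (21) is at least $(x^{-1/K}+C\gamma)^{-K}$. This is at least $2^K$, because $e^{-1}+1/8<1/2$. It is also at least $\min\{2^{-K}x,1/(2C\gamma)\}$. As $\max\{2^K,2^{-K}x\}\ge\sqrt x$, (21) follows again.

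Taking $\gamma$ to be a small constant proves (c) for $D=D_K$.

In (d), $D_K/r\ge e\log x\to\infty$. Increasing $\sigma$ only shrinks the class, so we may assume that $\beta\to\infty$ while $\gamma\to0$. Apply (7) with $K+1$ rounds, and use
$$\Big(1+\frac{C\beta}{K+1}\Big)^{K+1}\le(1+C\beta)\Big(1+\frac{C\beta}K\Big)^K.$$
The squared error divided by $\delta^2r^2/m$ is then at least $c\min\{\beta,\ x(1+C\beta/K)^{-K}\}$ with probability at least $1/2$. By (21), this tends to infinity. $\square$
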